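\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Geff}{G^{\rm eff}}
\allowdisplaybreaks

\begin{document}
\title{Secure Sequential Encoding of Stationary Gaussian Sources:
Beyond the Concave Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential encoder sees a record one sub-block at a time and must respect
cumulative limits on rate and leakage, while the decoder waits for all messages.
For memoryless sources, the least distortion is known to be determined by the
concave hull of an effective rate profile. We solve the problem under squared
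error for stationary Gaussian sources with a spectral density. The answer is a
formula in terms of the limiting average spectrum of the finite-past
innovations. It holds along subsequences for every density, and as a full limit
whenever that spectrum converges. The concave-hull value is the limit for all
profiles and all numbers of sub-blocks if and only if the one-step prediction
error from $t$ samples is $e^{-o(t)}$. If the density is positive almost
everywhere on finitely many bands and vanishes on the gaps between them, the
encoder can describe a positive fraction of the record before it arrives, and
the equilibrium measure of the bands gives the exact gain. For example, a source
occupying the lowest third of the spectrum attains its distortion-rate function
over a constant-rate link that closes after two thirds of the record. For
low-pass records of length $N$ with a vanishing noise floor $e^{-2\beta N+o(N)}$,
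we find the answer for every $\beta$. The gain disappears at $\beta=0$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper determines how well a Gaussian time series can be
compressed when the bits must leave the encoder on a prescribed schedule. We use
the model of Ghourchian, Stavrou, Oechtering and Skoglund \cite{GSOS}. A record
of $N=kn$ samples reaches the encoder in $k$ sub-blocks, and one message is sent
after each of them. A cumulative rate distribution function (CRDF) $G$ limits the
sizes of the messages. A cumulative leakage function (CLF) $L$ limits what an
eavesdropper has learned at each moment. The decoder acts once, at the end.

For an independent and identically distributed (IID) source on a finite alphabet,
the main theorem of \cite{GSOS} says that distortion $\bar d$ is achievable
exactly when
\begin{equation}\label{eq:hull}
\int_0^1 D\Big(\frac{\mathrm{d}\hat G^{\rm eff}}{\mathrm{d}\alpha}(\alpha)\Big)
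\ud\alpha\le\bar d .
\end{equation}
Here $D$ is the distortion-rate function, $\Geff$ is the part of $G$ that the
leakage constraint leaves usable, and $\hat G^{\rm eff}$ is its concave hull. The
hull appears because a late bit can describe an early sample, whereas an early
bit cannot describe a late sample.

The applications that motivate \cite{GSOS} are time series of measurements, and
these have memory. Since the sub-blocks are long and correlations fade, one
might expect \eqref{eq:hull} to survive, with $D$ the distortion-rate function of
the process. We show that this fails already for Gaussian noise with a flat
low-pass spectrum. From $t$ samples of such a source, the encoder can predict a
number of future samples proportional to $t$, with a constant that depends on
frequency. Early bits can then describe late samples.

Our main result is the exact asymptotic squared-error distortion for all rate and
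leakage profiles and every Gaussian spectral density (Theorem~\ref{thm:main}).
For irregular densities it is a statement about subsequences of record lengths.
We then characterize the densities for which the concave hull remains correct
(Theorem~\ref{thm:iff}). We evaluate the formula for noiseless multi-band sources,
and for low-pass sources with a vanishing noise floor (Theorem~\ref{thm:band}).
The latter case shows that the gain is a high-precision effect: it requires noise
that is exponentially small in $N$.

\emph{\bf Literature Review}:
Rate profiles for IID sources were studied in \cite{GSOS19}, and leakage profiles
were added in \cite{GSOS}. We take from \cite{GSOS} the model, the effective
profile, and the idea of postponing bits to later messages. Block coding of
Gaussian processes is solved by reverse water-filling \cite{Kol,Berger}; see
\cite{TK} for recent finite-length refinements. In sequential coding of correlated
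sources \cite{VB,MI}, the frames are correlated with one another but are IID along
their length, and \cite{CCK} is a recent study of limited delay in a frame model.
Here the sub-blocks are consecutive pieces of one process. We know of no earlier
solution of the profile problem for such sources.

Rosenblatt \cite{Ros} showed that the one-step prediction error of a band-limited
sequence decays exponentially. Babayan, Ginovyan and Taqqu \cite{BGT} treat several
bands, where the rate of decay is given by logarithmic capacity. Slepian
\cite{Sle} analyzed the covariance matrix of the flat low-pass source. Our problem
needs prediction at distances proportional to the sample size, resolved by
frequency (Lemma~\ref{lem:horizon}). The form of that lemma is suggested by the
sine-kernel limit for orthogonal polynomials \cite{ELS}. It is also an analogue of
ballistic motion in periodic media \cite{AK}, where in one dimension the velocity
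is inversely proportional to the density of states. We prove it directly, because
our densities may depend on $N$. One step follows Simon \cite{SimCD}, who matches a
pointwise lower bound against a weak limit. The treatment of noise uses
equilibrium measures in an external field \cite{ST}. The robustness of Gaussian
codebooks behind Corollary~\ref{cor:worst} is classical; see \cite{Lap}.

Section~\ref{sec:def} sets up the problem and Section~\ref{sec:main} states the
results. They are proved in Section~\ref{sec:proofs}, using lemmas collected in
Section~\ref{sec:lemmas}. Section~\ref{sec:concl} concludes.

\emph{Notations}:
Logarithms are natural and rates are in nats. We write $X^t=(X_1,\dots,X_t)$,
$x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$, with $\ln^+0=0$. A frequency $\omega$ is
identified with the point $z=e^{\ii\omega}$ of the unit circle $\TT$, and
$\mathrm{d}m=\mathrm{d}\omega/2\pi$. The norm of a function is its $L^2(m)$ norm,
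and the norm of a vector is Euclidean. For a measure $\rho$ on $\TT$, $\rho'$ is
the density of its absolutely continuous part with respect to $m$, and
$\mathsf P[\rho]$ is its Poisson integral. The space of polynomials of degree less
than $t$ is $\mathcal P_t$.

\section{Problem Statement and New Definitions}\label{sec:def}
The first two definitions are those of \cite{GSOS}, specialized to squared error.

\begin{definition}[Profiles]
A CRDF $G$ and a CLF $L$ are non-decreasing, right-continuous functions from
$[0,1]$ to $[0,\infty)$ that vanish at $0$. The effective CRDF is
\[
\Geff(\alpha)=\Big(G(\alpha)-\sup_{x\in[0,1]}\big(G(x)-L(x)\big)\Big)^+ .
\]
\end{definition}

\begin{definition}[Sequential codes and achievability]
Let $N=kn$. A code consists of messages $M_1,\dots,M_k$ and a reconstruction
$\hat X^N\in\mathbb R^N$ computed from $M^k$. The message $M_j$ is a function of
$X^{jn}$, takes at most $\exp\{N(G(\frac jk)-G(\frac{j-1}k))\}$ values, and satisfies
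\begin{equation}\label{eq:leak}
I(X^{jn};M^j)\le N L(j/k).
\end{equation}
Let $D_{k,n}(G,L)$ be the infimum of $\frac1N\E\|X^N-\hat X^N\|^2$ over these codes.
The CRDF $G$ is achievable with CLF $L$ at distortion $\bar d$ if
$\limsup_n D_{k,n}(G,L)\le\bar d$ for every $k$.
\end{definition}

For a given $k$, the rate that remains usable after stage $j$ is
\begin{equation}\label{eq:C}
C_j=\min\{C_0,\;G(1)-G(j/k)\},\qquad
C_0=\min_{0\le i\le k}\{L(i/k)+G(1)-G(i/k)\}.
\end{equation}
In particular, $C_k=0$.

\begin{definition}[Source]
Let $S\ge0$ be even and integrable, with $\int S\ud m>0$. Let $\varepsilon_N\ge0$
tend to zero. The record $X^N$ is a segment of the zero-mean stationary Gaussian
sequence with spectral density $S_N=S+\varepsilon_N$, so that
$\E X_aX_b=\int z^{a-b}S_N\ud m$.
\end{definition}

The basic case is $\varepsilon_N=0$, a single stationary source. The noise floor is
included in order to measure how much precision the encoder needs.

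Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials in $L^2(S_N\ud m)$, and
let $1/\sigma_t>0$ be the leading coefficient of $\varphi_t$. Under the
correspondence $X_{i+1}\leftrightarrow z^i$, the polynomial $\varphi_t$ is the
normalized innovation $(X_{t+1}-\E[X_{t+1}|X^t])/\sigma_t$. Thus $\sigma_t^2$ is the
one-step prediction error from $t$ samples.

\begin{definition}[Innovation spectrum and horizon]
The innovation spectrum of order $t$ is the probability measure
\[
\mathrm{d}\rho_{t,N}=\frac1t\sum_{i=0}^{t-1}|\varphi_i|^2S_N\ud m .
\]
Let $\alpha\in(0,1]$ be rational. Suppose that $\rho_{\alpha N,N}\to\rho_\alpha$
weakly along a sequence of $N$ for which $\alpha N$ is an integer. The horizon is
\begin{equation}\label{eq:T}
T(\alpha,\omega)=\min\Big\{1,\;\alpha\,\frac{1+\rho_\alpha'(\omega)}2\Big\}
\qquad\text{if }S(\omega)>0 .
\end{equation}
We put $T(\alpha,\omega)=\alpha$ if $S(\omega)=0$ or $\alpha=0$. The source is
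\emph{convergent} if, for each rational $\alpha\in(0,1]$, the weak limit exists
along all $N$ with $\alpha N$ an integer.
\end{definition}

By compactness, every source has such limits along subsequences. For $\theta>0$, put
\begin{equation}\label{eq:Lambda}
\Lambda(\alpha,\theta)=\int\big(1-T(\alpha,\omega)\big)\ln^+\frac{S(\omega)}\theta\ud m .
\end{equation}
In this notation, the reverse water-filling formula for the distortion-rate
function of $S$ reads
\begin{equation}\label{eq:DR}
D(R)=\int_0^\infty\big(\Lambda(0,\theta)-2R\big)^+\ud\theta .
\end{equation}

\section{Main Results}\label{sec:main}
Think of the record as a collection of independent components indexed by normalized
time $x$ and frequency $\omega$. We will show that at time $\alpha$ the encoder
essentially knows the components with $x<T(\alpha,\omega)$, and knows essentially
nothing about the others. For an IID source this boundary is $x=\alpha$. In general
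it can lie further in the future.

\begin{theorem}[Optimal distortion]\label{thm:main}
Let $G$ be a CRDF and $L$ a CLF.
\begin{enumerate}
\item[(a)] Fix $k$, and let $n\to\infty$ along any sequence on which $\rho_{jn,kn}$
converges for $j=1,\dots,k$. Then $D_{k,n}(G,L)$ converges to
\begin{equation}\label{eq:Dk}
\mathcal D_k=\int_0^\infty\max_{0\le j\le k}
\big\{\Lambda(j/k,\theta)-2C_j\big\}\ud\theta .
\end{equation}
\item[(b)] If the source is convergent, then $G$ is achievable with CLF $L$ at
distortion $\bar d$ if and only if
\begin{equation}\label{eq:D}
\mathcal D:=\int_0^\infty\sup_{\alpha\in[0,1]\cap\mathbb Q}
\Big\{\Lambda(\alpha,\theta)-2\big(\Geff(1)-\Geff(\alpha)\big)\Big\}\ud\theta\le\bar d .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:pmain}.
\end{IEEEproof}

The quantity $\frac12\Lambda(\alpha,\theta)$ is the rate needed to bring every
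component that is still unknown at time $\alpha$ down to distortion $\theta$. Only
the rate remaining after time $\alpha$ can serve this purpose. The formula takes the
largest shortfall at each level $\theta$ and integrates over the levels.

Our codes use only linear prediction and spherical quantization. As a consequence,
the Gaussian source is the hardest one with a given spectrum.

\begin{corollary}[Non-Gaussian sources]\label{cor:worst}
Let $\varepsilon_N=0$, and replace the Gaussian source by any zero-mean strictly
stationary real source with spectral density $S$. Along the sequences of
Theorem~\ref{thm:main}(a), $\limsup_n D_{k,n}(G,L)\le\mathcal D_k$.
\end{corollary}

The next theorem gives the range of validity of the concave hull. For fixed $k$, the
\emph{hull value} is $\int_0^1D(\hat G_k'(x))\ud x$, where $\hat G_k$ is the least
concave majorant of the points $(j/k,\,C_0-C_j)$, $0\le j\le k$.

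\begin{theorem}[When the concave hull is correct]\label{thm:iff}
Let $\varepsilon_N=0$. Then $D_{k,n}(G,L)$ converges to the hull value for all $k$,
$G$ and $L$ if and only if
\begin{equation}\label{eq:subexp}
\lim_{t\to\infty}\sigma_t^{1/t}=1 .
\end{equation}
Under \eqref{eq:subexp}, achievability is equivalent to \eqref{eq:hull}. Condition
\eqref{eq:subexp} holds whenever $S>0$ almost everywhere.
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:piff}.
\end{IEEEproof}

We now turn to spectra with gaps. The equilibrium measure of a compact set $E$ is the
probability measure $\rho$ on $E$ that maximizes
$\iint\ln|z-\zeta|\ud\rho(z)\ud\rho(\zeta)$. For $0<\omega_0<\pi$ and
$-1\le a\le\cos\omega_0$, define
\[
\Gamma(a)=\frac12\int_{\omega_0}^{\arccos a}
\sqrt{\frac{\cos\omega-a}{\cos\omega_0-\cos\omega}}\ud\omega .
\]
This function decreases continuously and strictly from
$\Gamma(-1)=\ln\cot(\omega_0/4)$ to $\Gamma(\cos\omega_0)=0$.

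\begin{theorem}[Band-limited sources]\label{thm:band}
Let $E$ be a finite union of closed arcs of positive length. Suppose that $S>0$
almost everywhere on $E$, that $S=0$ off $E$, and that
$\beta=\lim_N\frac1{2N}\ln\frac1{\varepsilon_N}$ exists in $[0,\infty]$. The
noiseless case has $\beta=\infty$.
\begin{enumerate}
\item[(a)] If $\beta=\infty$, the source is convergent and every $\rho_\alpha$ is the
equilibrium measure of $E$.
\item[(b)] If $E=[-\omega_0,\omega_0]$ with $0<\omega_0<\pi$, the source is convergent
for every $\beta$, and
\begin{equation}\label{eq:band}
\rho_\alpha'(\omega)=\sqrt{\frac{\cos\omega-a}{\cos\omega-\cos\omega_0}},
\qquad|\omega|<\omega_0,
\end{equation}
where $a$ solves $\Gamma(a)=\min\{\beta/\alpha,\;\ln\cot(\omega_0/4)\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:pband}.
\end{IEEEproof}

In part (b), $\beta=0$ gives $T(\alpha,\omega)=\alpha$, and we recover the concave hull.
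Every $\beta>0$ gives $T(\alpha,\omega)>\alpha$ throughout the band for $0<\alpha<1$.
Once $\beta\ge\ln\cot(\omega_0/4)$, the noise has no effect on $\mathcal D$.

\begin{corollary}[Closing the link early]\label{cor:early}
In the setting of Theorem~\ref{thm:band}(b), let $\varepsilon_N=0$ and $L\ge G$, and put
\[
\alpha^*=\frac{2\sin(\omega_0/2)}{1+\sin(\omega_0/2)} .
\]
If $G(\alpha)=R\min\{1,\alpha/\alpha^*\}$, then $\mathcal D=D(R)$. If instead
$G(\alpha_0)=G(1)$ for some $\alpha_0<\alpha^*$, then $\mathcal D$ is at least a positive
constant that depends only on $S$ and $\alpha_0$, however large the rate is.
\end{corollary}

\begin{example}[Flat spectrum]
Let $S$ be constant on $[-\omega_0,\omega_0]$ and zero elsewhere, and let
$\varepsilon_N=0$. Write $\bar T(\alpha)$ for the average of $T(\alpha,\omega)$ over the
band. Then $\Lambda(\alpha,\theta)=(1-\bar T(\alpha))\Lambda(0,\theta)$. By
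\eqref{eq:hullid} below, $\mathcal D$ is the integral in \eqref{eq:hull} for the concave
hull of the points $(\bar T(\alpha),\Geff(\alpha))$. In this case memory acts as a change
of clock.
\end{example}

\begin{example}[One third of the spectrum]
In the previous example take unit variance and $\omega_0=\pi/3$. Then $D(R)=e^{-6R}$ and
$\alpha^*=2/3$. Suppose that $NR$ nats are sent at constant speed during the first two
thirds of the record. The concave hull would give distortion $\frac13+\frac23e^{-9R}$. The
true optimum is $e^{-6R}$, the same as for a block encoder that sees the whole record.
\end{example}

\section{Proofs}\label{sec:proofs}
Realize $X$ by passing an IID standard Gaussian sequence $Z$ through the filter with
frequency response $\sqrt{S_N}$. The map $Z_{i+1}\mapsto z^i$ identifies the Gaussian space
of $Z$ isometrically with a real subspace of $L^2(m)$, and it sends $X_{i+1}$ to
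$\sqrt{S_N}\,z^i$. Conditional expectation given $X^t$ becomes the orthogonal projection
$\Pi_t$ onto $\sqrt{S_N}\,\mathcal P_t$.

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:worst}}\label{sec:pmain}
There are four steps. Step 1 approximates the record by independent components with release
times. Steps 2 and 3 prove the converse and achievability in part (a). Step 4 proves part (b).

Write $T_j(\omega)=T(j/k,\omega)$. These functions are even, because $S$ is even and the
$\varphi_i$ have real coefficients. By Lemma~\ref{lem:horizon}, $T_k=1$ almost everywhere, and
$\frac1N\sum_{\tau=0}^{N-1}\|\Pi_{jn}z^\tau g\|^2\to\int|g|^2T_j\ud m$ for every $g\in L^2(m)$
that vanishes where $S=0$. The projections increase with $j$. Hence
$0=T_0\le T_1\le\dots\le T_k=1$ almost everywhere.

\textbf{Step 1 (Independent components)}:
Fix an integer $\ell$. Let $e_0,\dots,e_{\ell-1}$ be the orthonormal cosine basis of
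$\mathbb R^\ell$, in which $e_q(i)$ is proportional to $\cos(\pi q(i+\frac12)/\ell)$ for
$0\le i<\ell$. We also write $e_q$ for the polynomial $\sum_ie_q(i)z^i$.

Give the pair $(q,\omega)$ the probability law $\ell^{-1}|e_q|^2\ud m$, and denote expectation
under this law by $\langle\cdot\rangle$. Since $\sum_q|e_q|^2=\ell$, the marginal law of
$\omega$ is $m$. For every even $f\in L^2(m)$,
\begin{equation}\label{eq:approx}
\Big\langle\big|f(\omega)-\langle f\,|\,q\rangle\big|^2\Big\rangle\to0
\qquad(\ell\to\infty).
\end{equation}
Indeed, summing two geometric series gives $|e_q|^2=O(1/(\ell x^2))$ at distance at least $x$
from $\pm\pi q/\ell$. This proves \eqref{eq:approx} for continuous $f$. The general case follows
by density, since conditional expectation is a contraction.

Define
\[
a_q=\langle\sqrt S\,|\,q\rangle,\qquad s_q=a_q^2,\qquad
T_{jq}=\langle T_j\,|\,q\rangle,\qquad \pi_{jq}=\frac{T_{jq}-T_{j-1,q}}\ell .
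\]
By \eqref{eq:approx}, the Cauchy--Schwarz inequality and the integrability of $S$,
\begin{equation}\label{eq:small}
\langle(\sqrt S-a_q)^2\rangle,\qquad\langle|S-s_q|\rangle,\qquad
\langle S\,|T_j-T_{jq}|\rangle
\end{equation}
all tend to zero as $\ell\to\infty$.

For $0\le p<\lfloor N/\ell\rfloor$, put $x_p=p\ell/N$ and
\[
c_{pq}=\sum_ie_q(i)X_{p\ell+i+1},\qquad \xi_{pq}=a_q\sum_ie_q(i)Z_{p\ell+i+1}.
\]
The $c_{pq}$ are an orthogonal transform of the record, apart from fewer than $\ell$ samples.
The $\xi_{pq}$ are independent Gaussian variables with variances $s_q$. Assign $(p,q)$ to
\emph{group} $(j,q)$, of \emph{stage} $j$, if $T_{j-1,q}\le x_p<T_{jq}$. This group has
$N\pi_{jq}+O(1)$ elements, and it is empty if $\pi_{jq}=0$.

For any vector $C\ge0$ with $C_k=0$, let $\mathcal D_k(C)$ be the right side of \eqref{eq:Dk},
and let
\begin{equation}\label{eq:prog}
V_\ell(C)=\min\Big\{\sum_{j,q}\pi_{jq}s_qe^{-2r_{jq}}:\ r\ge0,\
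\sum_{i>j}\sum_q\pi_{iq}r_{iq}\le C_j\ \text{ for }0\le j<k\Big\}.
\end{equation}
We claim that there are numbers $\Delta_\ell\to0$ such that
\begin{align}
\limsup_n\frac1N\sum_{p,q}\E(c_{pq}-\xi_{pq})^2&\le\Delta_\ell,\label{eq:A}\\
\limsup_n\frac1N\sum_{p,q}\Big|\,\|\Pi_{jn}\xi_{pq}\|^2-s_q\one\{x_p<T_{jq}\}\Big|
&\le\Delta_\ell\qquad(1\le j\le k),\label{eq:B}\\
|V_\ell(C)-\mathcal D_k(C)|&\le\Delta_\ell\qquad\text{for all }C.\label{eq:Cc}
\end{align}

In $L^2(m)$, the variable $c_{pq}$ is $z^{p\ell}\sqrt{S_N}\,e_q$ and $\xi_{pq}$ is
$z^{p\ell}a_qe_q$. Thus the left side of \eqref{eq:A} equals $\langle(\sqrt S-a_q)^2\rangle$.

For \eqref{eq:B}, first replace $\xi_{pq}$ by $z^{p\ell}\sqrt S\,e_q$. By Cauchy--Schwarz, this
changes the normalized sum by at most
$2\langle S\rangle^{1/2}\langle(\sqrt S-a_q)^2\rangle^{1/2}$. Next, apply
Lemma~\ref{lem:horizon} with $g=\sqrt S\,e_q$ and keep only the terms $\tau=p\ell$. At a total
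cost $o(1)$, it replaces the squared norm by $\langle S\one\{x_p<T_j\}\,|\,q\rangle$. What remains
is a Riemann sum of a function of bounded variation, and its limit is at most
\begin{equation}\label{eq:L1}
\int_0^1\Big\langle\big|S\one\{x<T_j\}-s_q\one\{x<T_{jq}\}\big|\Big\rangle\ud x
\le\langle|S-s_q|\rangle+\langle S\,|T_j-T_{jq}|\rangle .
\end{equation}
So \eqref{eq:B} follows from \eqref{eq:small}.

For \eqref{eq:Cc}, use the functional $\Psi$ of Lemma~\ref{lem:water} on the space of triples
$(x,q,\omega)$, with $x$ uniform on $[0,1]$. Its value at $f_j=S\one\{x\ge T_j\}$ is
$\mathcal D_k(C)$. Its value at $f_j=s_q\one\{x\ge T_{jq}\}$ equals its value on the finite space
of groups with weights $\pi_{jq}$, which is $V_\ell(C)$ by Lemma~\ref{lem:water}(b). The bound
\eqref{eq:L1} also holds for the complementary indicators, so Lemma~\ref{lem:water}(a) gives
\eqref{eq:Cc}.

\textbf{Step 2 (Converse)}:
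Consider any code, and let $C$ be given by \eqref{eq:C}. Since $M^i$ is a function of $X^{in}$,
the rate and leakage constraints give
\[
I(Z;M^k)\le I(X^{in};M^i)+H(M_{i+1},\dots,M_k)\le N\big(L(i/k)+G(1)-G(i/k)\big)
\]
for each $i$. Hence $I(Z;M^k)\le NC_0$. Now $I(Z;M^k|X^{jn})$ is at most $I(Z;M^k)$, because
$X^{jn}$ is a function of $Z$. It is also at most $H(M_{j+1},\dots,M_k)$. Therefore
\begin{equation}\label{eq:cut}
I(Z;M^k|X^{jn})\le NC_j .
\end{equation}

Let $d_{iq}\in[0,s_q]$ be the average of $\E(\xi_{pq}-\E[\xi_{pq}|M^k])^2$ over group $(i,q)$,
with $d_{iq}=s_q$ for an empty group. Fix $\eta>0$ and set
\[
r_{iq}=\frac12\ln\frac{s_q+\eta}{d_{iq}+\eta}\ge0,
\qquad\text{so that}\qquad d_{iq}\ge s_qe^{-2r_{iq}}-\eta .
\]
Fix $j<k$. Let $Y$ be the vector of those $\xi_{pq}$ whose stage exceeds $j$, with independent
Gaussian noise of variance $\eta$ added to each entry. Its entries are independent. The Gaussian
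maximum-entropy bound and concavity of the logarithm give
\begin{equation}\label{eq:ent}
N\sum_{i>j}\sum_q\pi_{iq}r_{iq}-O(1)\le I(Y;M^k)\le I(Y;X^{jn})+I(Y;M^k|X^{jn}).
\end{equation}
The last term is at most $NC_j$, by data processing and \eqref{eq:cut}.

To bound the other term, let $K_1$ be the conditional covariance of $Y$ given $X^{jn}$, and let
$K_2$ be the covariance of $\E[Y|X^{jn}]$. Then $K_1\succeq\eta I$, and \eqref{eq:B} yields
\[
I(Y;X^{jn})=\tfrac12\ln\det(I+K_1^{-1}K_2)\le\frac{\operatorname{tr}K_2}{2\eta}
\le\frac{N(\Delta_\ell+o(1))}{2\eta}.
\]
For $j=0$ this term is zero. Hence every limit point of $r$ is feasible in \eqref{eq:prog} for the
vector $C'$ given by $C_j'=C_j+\Delta_\ell/(2\eta)$ for $j<k$ and $C'_k=0$. By \eqref{eq:Cc},
\[
\liminf_n\sum_{i,q}\pi_{iq}d_{iq}\ge\mathcal D_k(C')-\Delta_\ell-\eta .
\]
The cosine coefficients of $\hat X^N$ are estimators of the $\xi_{pq}$ based on $M^k$. The triangle
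inequality and \eqref{eq:A} therefore give
\[
\Big(\liminf_n D_{k,n}^{1/2}+\Delta_\ell^{1/2}\Big)^2\ge\mathcal D_k(C')-\Delta_\ell-\eta .
\]
Let $\ell\to\infty$ and then $\eta\to0$. By the continuity in Lemma~\ref{lem:water}(a),
$\liminf_nD_{k,n}\ge\mathcal D_k$.

\textbf{Step 3 (Achievability)}:
Let $r$ attain $V_\ell(C)$, and fix $\eta\in(0,1)$. For $(p,q)$ of stage $j$, the $j$th encoder
computes the best linear predictor $\tilde c_{pq}=\Pi_{jn}c_{pq}$ from $X^{jn}$. Since
$\|\xi_{pq}-\Pi_{jn}\xi_{pq}\|^2=s_q-\|\Pi_{jn}\xi_{pq}\|^2$, \eqref{eq:A} and \eqref{eq:B} imply
\begin{equation}\label{eq:pred}
\limsup_n\frac1N\sum_{p,q}\E(c_{pq}-\tilde c_{pq})^2\le2(k+1)\Delta_\ell .
\end{equation}

Consider a group $(j,q)$ with $\pi_{jq}>0$. Let $b$ be its size, and let $c,\tilde c\in\mathbb R^b$
be its true and predicted coefficients. If $r_{jq}>0$, map $\tilde c$ to the nearest point
$Q(\tilde c)$ of the codebook of Lemma~\ref{lem:vq}, with rate $(1-\eta)r_{jq}$ and a constant $K$
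chosen below. If $r_{jq}=0$, put $Q(\tilde c)=0$ and send nothing. In both cases,
\[
\|\tilde c-Q(\tilde c)\|^2\le e^{-2(1-\eta)r_{jq}}\|\tilde c\|^2+\eta b
+\|\tilde c\|^2\one\{\|\tilde c\|^2>Kb\}.
\]
Because $\|\tilde c\|\le2\max\{\|c\|,\|c-\tilde c\|\}$, the last term is at most
\[
4\|c\|^2\one\{4\|c\|^2>Kb\}+4\|c-\tilde c\|^2 .
\]
We have $\|c\|\le\|X^N\|$ and $b/N\to\pi_{jq}>0$, and the variables $\|X^N\|^2/N$ are uniformly
integrable. So $K$ can be chosen to make the expectation of the first summand at most $\eta b$.

Next, $\E\tilde c_{pq}^2\le\E c_{pq}^2\to\langle S\,|\,q\rangle$. The differences
$\langle S\,|\,q\rangle-s_q$ are non-negative, and their average over $q$ is
$\langle(\sqrt S-a_q)^2\rangle\le\Delta_\ell$. The decoder applies the inverse cosine transform to
the quantized coefficients and sets the leftover samples to zero. By the triangle inequality and
\eqref{eq:pred}, the upper limit of its distortion is at most
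\begin{equation}\label{eq:achd}
\Bigg(\sqrt{\sum_{j,q}\pi_{jq}s_qe^{-2(1-\eta)r_{jq}}+2\eta+(8k+9)\Delta_\ell}
+\sqrt{2(k+1)\Delta_\ell}\Bigg)^2 .
\end{equation}

It remains to deliver the indices. Let $M_j$ consist of $\lfloor N(C_{j-1}-C_j)/\ln2\rfloor$ bits.
By \eqref{eq:C},
\[
C_{j-1}-C_j\le G(\tfrac jk)-G(\tfrac{j-1}k),\qquad C_0-C_j\le L(\tfrac jk).
\]
The first inequality gives the rate constraint. The second gives \eqref{eq:leak}, since
$H(M^j)\le N(C_0-C_j)$.

The indices of stages greater than $j$ need at most $N((1-\eta)C_j+o(1))/\ln2$ bits, and they need no
bits if $C_j=0$. For large $n$ they fit into $M_{j+1},\dots,M_k$. Concatenate all indices in order of
stage, pad with zeros on the left, and cut the result into the $k$ messages. Then $M_j$ contains only
indices of stages at most $j$, as causality requires.

Letting $\eta\to0$ and then $\ell\to\infty$ in \eqref{eq:achd} proves
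$\limsup_nD_{k,n}\le\mathcal D_k$, and part (a) follows.

The estimate \eqref{eq:pred} and the second moments used above depend only on the covariance of $X$.
The only other property of the source that we used is uniform integrability of $\|X^N\|^2/N$. It holds
for every strictly stationary source of finite variance. This proves Corollary~\ref{cor:worst}.

\textbf{Step 4 (All numbers of sub-blocks)}:
For a convergent source, part (a) shows that achievability is equivalent to
$\sup_k\mathcal D_k\le\bar d$. We have
\[
\Geff(1)=\inf_x\{L(x)+G(1)-G(x)\},\quad
\Geff(1)-\Geff(\alpha)=\min\{\Geff(1),\,G(1)-G(\alpha)\}.
\]
Hence $C_j\ge\Geff(1)-\Geff(j/k)$, and so $\mathcal D_k\le\mathcal D$. Along $k=1!,2!,3!,\dots$, the
grids increase to $[0,1]\cap\mathbb Q$, and $C_0$ decreases to $\Geff(1)$ by right-continuity. The
integrand in \eqref{eq:Dk} therefore increases to the integrand in \eqref{eq:D}. Monotone convergence
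gives $\sup_k\mathcal D_k=\mathcal D$.
\qed

\subsection{Proof of Theorem \ref{thm:iff}}\label{sec:piff}
We begin with an identity. Let $\Sigma\subset[0,1]\times[0,y_1]$ contain $(0,0)$ and $(1,y_1)$, and let
$\hat G$ be its least concave majorant. Then
\begin{equation}\label{eq:hullid}
\int_0^\infty\sup_{(x,y)\in\Sigma}\big\{(1-x)\Lambda(0,\theta)-2(y_1-y)\big\}\ud\theta
=\int_0^1D(\hat G'(x))\ud x .
\end{equation}
To see this, note that the supremum is unchanged when $\Sigma$ is replaced by the graph of $\hat G$.
Since $\hat G'$ is non-increasing, the supremum then equals
$\int_0^1(\Lambda(0,\theta)-2\hat G'(x))^+\ud x$. Integrating in $\theta$ and using \eqref{eq:DR} gives
\eqref{eq:hullid}.

Consequently, if $T(\alpha,\omega)=\alpha$, then $\mathcal D_k$ is the hull value and $\mathcal D$ is the
integral in \eqref{eq:hull}. For the latter, right-continuity of $\Geff$ lets us extend the supremum from
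rational to real $\alpha$.

\emph{Sufficiency}:
Under \eqref{eq:subexp}, every limit $u$ in Lemma~\ref{lem:limits} is non-negative and harmonic with
$u(0)=0$. Thus $u=0$. By \eqref{eq:urho}, all Fourier coefficients of $\rho$ of non-zero order vanish, so
$\rho=m$. The source is therefore convergent with $T(\alpha,\omega)=\alpha$, and Theorem~\ref{thm:main}
applies.

If $S>0$ almost everywhere, Lemmas~\ref{lem:limits} and~\ref{lem:horizon}(a) show that every limit $u$ is
a bounded harmonic function with zero radial limits almost everywhere. Hence $u(0)=0$, which gives
\eqref{eq:subexp}.

\emph{Necessity}:
Suppose that \eqref{eq:subexp} fails, and take $k=2$. By Lemma~\ref{lem:limits}, there is a sequence of $n$
along which both innovation spectra converge and $\frac1n\ln(1/\sigma_n)\to c>0$.
Lemma~\ref{lem:horizon}(a) gives $T(\frac12,\omega)\ge\min\{1,\frac12+\frac c4\}$ almost everywhere on
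$\{S>0\}$.

Let $G(\alpha)=L(\alpha)=R\,\one\{\alpha\ge\frac12\}$ with $R>0$. The integrands of $\mathcal D_2$ and of the
hull value are, respectively,
\[
\max\{\Lambda(0,\theta)-2R,\ \Lambda(\tfrac12,\theta)\}
\qquad\text{and}\qquad
\max\{\Lambda(0,\theta)-2R,\ \tfrac12\Lambda(0,\theta)\}.
\]
The first never exceeds the second. It is strictly smaller on the non-empty open set where
$0<\Lambda(0,\theta)<4R$. So $D_{2,n}$ has a limit point strictly below the hull value.
\qed

\subsection{Proof of Theorem \ref{thm:band} and Corollary \ref{cor:early}}\label{sec:pband}
We apply Lemma~\ref{lem:ident} with $\gamma=\beta/\alpha$. For part (a), the logarithmic potential of the
equilibrium measure of a finite union of arcs is continuous in the plane and constant on those arcs
\cite{Ran}. The lemma applies directly.

For part (b), let $J(z)=(z+1/z)/2$ and
\[
F(z)=\sqrt{\frac{J(z)-a}{J(z)-\cos\omega_0}},\qquad|z|<1 .
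\]
Since $J(z)\notin[-1,1]$, the quotient avoids $(-\infty,0]$. With the principal root, $F$ is analytic,
$\operatorname{Re}F>0$ and $F(0)=1$. Also $\operatorname{Im}F\ge0$ in the upper half of the disc. The only
unbounded behavior of $F$ is of inverse square-root type at $e^{\pm\ii\omega_0}$, so $F$ belongs to the Hardy
space $\mathcal H^{3/2}$. Therefore $\mathrm{d}\varrho=\operatorname{Re}F\ud m$ is a probability measure, and
\[
F(z)=\int\frac{\zeta+z}{\zeta-z}\ud\varrho(\zeta).
\]
The density of $\varrho$ equals \eqref{eq:band} on $E$ and vanishes where $a<\cos\omega<\cos\omega_0$. It lies
in $L^{3/2}$, so $v(z)=\mathrm{const}+\int\ln|z-\zeta|\ud\varrho(\zeta)$ is continuous.

Differentiating in the disc gives $\partial v/\partial\omega=\frac12\operatorname{Im}F$. On the circle, $F$ is
real on $E$ and on $\{\cos\omega\le a\}$, while
\[
\operatorname{Im}F(e^{\ii\omega})=\sqrt{\frac{\cos\omega-a}{\cos\omega_0-\cos\omega}},
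\qquad\omega_0<\omega<\arccos a .
\]
Choose the constant so that $v=0$ on $E$. Then $v$ is even in $\omega$, increases from $0$ to $\Gamma(a)$ on
$[\omega_0,\arccos a]$, and equals $\Gamma(a)$ on $\{\cos\omega\le a\}$. If $a>-1$, then $\Gamma(a)=\gamma$. If
$a=-1$, then $\Gamma(a)\le\gamma$ and $\varrho$ is supported on $E$. In either case Lemma~\ref{lem:ident} gives
$\rho_\alpha=\varrho$.

For the corollary we have $a=-1$. The density \eqref{eq:band} is then smallest at $\omega=0$, where it equals
$1/\sin(\omega_0/2)$. Thus $T(\alpha,\omega)\ge\min\{1,\alpha/\alpha^*\}$ on the band, with equality at
$\omega=0$. Since $L\ge G$, we have $\Geff=G$. For $G(\alpha)=R\min\{1,\alpha/\alpha^*\}$ it follows that
\[
\Lambda(\alpha,\theta)-2\big(G(1)-G(\alpha)\big)\le(1-\alpha/\alpha^*)^+\big(\Lambda(0,\theta)-2R\big),
\]
with equality at $\alpha=0$ and $\alpha=1$. By \eqref{eq:DR}, $\mathcal D=D(R)$.

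If $G(\alpha_0)=G(1)$ with $\alpha_0<\alpha^*$, choose a rational $\alpha\in(\alpha_0,\alpha^*)$. Then
\[
\mathcal D\ge\int_0^\infty\Lambda(\alpha,\theta)\ud\theta=\int\big(1-T(\alpha,\omega)\big)S(\omega)\ud m ,
\]
which is positive because $T(\alpha,\omega)<1$ near $\omega=0$.
\qed

\section{Useful Lemmas}\label{sec:lemmas}
In the first three lemmas, $t=\alpha N\to\infty$ for a fixed rational $\alpha\in(0,1]$. Put
\[
\varphi_t^*(z)=z^t\,\overline{\varphi_t(1/\bar z)},\qquad A=1/\varphi_t^*,\qquad
u_t=\frac1t\ln|\varphi_t^*| .
\]
We use three published facts.
\begin{enumerate}
\item[(F1)] The zeros $\zeta_1,\dots,\zeta_t$ of $\varphi_t$ lie in the open unit disc
\cite[Theorem 1.7.1]{SimOP}. So $A$ is analytic and zero-free on the closed disc.
\item[(F2)] $\int z^l|A|^2\ud m=\int z^lS_N\ud m$ for $|l|\le t$. This is the Bernstein--Szeg\H{o} approximation
\cite[Theorem 1.7.8]{SimOP}.
\item[(F3)] $\big|\int z^l\ud\rho_{t,N}-\frac1t\sum_i\zeta_i^l\big|\le2l/t$ for $l\ge0$
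\cite[Proposition 2.3]{SimCD}.
\end{enumerate}

\begin{lemma}[Limits of prediction filters]\label{lem:limits}
Every sequence of $N$ has a subsequence along which $\rho_{t,N}\to\rho$ weakly and $u_t\to u$ locally uniformly
in the open disc. The function $u$ is non-negative, bounded and harmonic. It satisfies
$u(0)=\lim\frac1t\ln(1/\sigma_t)$ and
\begin{equation}\label{eq:urho}
u(z)=u(0)+\int\ln|z-\zeta|\ud\rho(\zeta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose a subsequence along which $\rho_{t,N}$ converges. By (F1) and (F3),
\[
u_t(z)-u_t(0)=\frac1t\sum_i\ln|1-\bar\zeta_iz|
=-\operatorname{Re}\sum_{l\ge1}\frac{z^l}l\cdot\frac1t\sum_i\bar\zeta_i^{\,l}
\longrightarrow\int\ln|z-\zeta|\ud\rho(\zeta)
\]
locally uniformly. By (F2), $\|A\|^2=\int S_N\ud m$ is bounded. Since $|A(z)|^2\le\|A\|^2/(1-|z|^2)$, we get
$\liminf u_t(z)\ge0$.

It remains to bound $u_t(0)=\frac1t\ln(1/\sigma_t)$ from above. Choose $c>0$ such that $U=\{S\ge c\}$ has positive
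measure. Jensen's inequality gives
\[
\sigma_t^2=\int\prod_i|z-\zeta_i|^2S_N\ud m
\ge c\,m(U)\exp\Big(\frac2{m(U)}\sum_i\int_U\ln|z-\zeta_i|\ud m\Big)\ge e^{-O(t)},
\]
because $\int\big|\ln|z-\zeta|\big|\ud m$ is bounded for $|\zeta|\le1$. Along a further subsequence $u_t(0)$
converges. Finally, \eqref{eq:urho} gives $u\le u(0)+\ln2$.
\end{IEEEproof}

\begin{lemma}[Prediction horizon]\label{lem:horizon}
\hfill
\begin{enumerate}
\item[(a)] For limits $u$ and $\rho$ as in Lemma~\ref{lem:limits}, at almost every point of $\{S>0\}$ the radial
limit of $u$ is zero and $\rho'\ge1+u(0)$.
\item[(b)] Suppose that $\rho_{t,N}\to\rho_\alpha$ along some sequence. If $g\in L^2(m)$ vanishes where $S=0$, then
along that sequence
\begin{equation}\label{eq:hor}
\frac1N\sum_{\tau=0}^{N-1}\Big|\,\|\Pi_tz^\tau g\|^2-\int|g|^2\,\one\{\tau/N<T(\alpha,\omega)\}\ud m\Big|\to0 .
\end{equation}
\end{enumerate}
\end{lemma}
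\begin{IEEEproof}
Every subsequence has a further subsequence as in Lemma~\ref{lem:limits}, so we may assume in both parts that
$u_t\to u$. Write $z_y=e^{-y+\ii\omega}$. A non-negative harmonic function is $\mathsf P[\lambda]$ for a
non-negative measure $\lambda$, and
\begin{equation}\label{eq:mono}
\frac{\mathsf P[\lambda](z_y)}{\sinh y}=\int\frac{\mathrm{d}\lambda(\psi)}{\cosh y-\cos(\omega-\psi)}
\quad\text{is non-increasing in }y>0 .
\end{equation}
Hence
\[
\delta(\omega)=\lim_{y\downarrow0}\frac{u(z_y)}{\sinh y}\in[u(0)/2,\,\infty]
\]
exists and is lower semicontinuous. For $x\in\mathbb R$, the set
$O_x=\{\omega:-\delta(\omega)<x<1+\delta(\omega)\}$ is therefore open. We first show that the frequencies in $O_x$
are predictable at time $xt$. A dimension count then shows that essentially nothing else is.

\emph{1) The filter $A$ delays frequency $\omega$ by at least about $t\delta(\omega)$.}
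Let $h\in C^1(\TT)$ have support $K$, and let $b<\min_K\delta$. Let $[f]_-$ be the part of $f$ with strictly
negative Fourier indices. We claim that, uniformly over integers $s\le bt$,
\begin{equation}\label{eq:delay}
\big\|[z^{-s}hA]_-\big\|=O(1/t).
\end{equation}

Choose $b'\in(b,\min_K\delta)$. By \eqref{eq:mono} and compactness, there is $y_0>0$ such that
$u(z_{y_0})>b'\sinh y_0$ for all $\omega\in K$. The function $w_t=\mathsf P[\ln^+|\varphi_t^*|]$ is non-negative and
harmonic, and $w_t\ge tu_t$. Thus $w_t(z_{y_0})\ge tb'\sinh y_0$ on $K$ for large $t$. Applying \eqref{eq:mono} to
$w_t$ gives
\[
w_t(z_y)\ge tb'y\qquad(\omega\in K,\ 0<y\le y_0).
\]
When $b'<0$, this holds simply because $w_t\ge0$. In the disc, Jensen's inequality gives
\[
|A|=e^{-w_t}\exp\mathsf P[\ln^+|A|]\le e^{-w_t}\,\mathsf P[1+|A|].
\]
The Poisson integral contracts $L^2$ norms, and $\|A\|$ is bounded. So the functions
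$f_y(\omega)=z_y^{-s}A(z_y)$ satisfy
\begin{equation}\label{eq:decay}
\|\one_Kf_y\|=O\big(e^{-(b'-b)ty}\big),\qquad0<y\le y_0 .
\end{equation}

For $l\ge1$, put $c_l(y)=\int hf_ye^{\ii l\omega}\ud m$ and $d_l(y)=\int h'f_ye^{\ii l\omega}\ud m$, where $h'$ is the
derivative in $\omega$. Analyticity gives $\partial_yf_y=\ii\,\partial_\omega f_y$. Integration by parts then yields
$c_l'=lc_l-\ii d_l$, so that
\[
c_l(0)=e^{-ly_0}c_l(y_0)+\ii\int_0^{y_0}e^{-ly}d_l(y)\ud y .
\]
By the inequalities of Minkowski and Bessel,
\[
\|[hf_0]_-\|\le\|hf_{y_0}\|+\int_0^{y_0}\|h'f_y\|\ud y .
\]
Together with \eqref{eq:decay}, this proves \eqref{eq:delay}.

\emph{2) The frequencies in $O_x$ are predictable.}
Fix $x$, let $\tau=\lfloor xt\rfloor$, and let $h\in C^1(\TT)$ have compact support $K\subset O_x$. The function
$B=\varphi_t/\varphi_t^*$ is a Blaschke product of degree $t$, and $\bar BA=z^{-t}\bar A$ on $\TT$. It follows that
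$A\mathcal P_t$ is contained in $\mathcal H^2\ominus B\mathcal H^2$, where $\mathcal H^2$ is the Hardy space. Both
spaces have dimension $t$, so they are equal. Projecting onto $(\mathcal H^2)^\perp$ and onto $B\mathcal H^2$ gives
\[
\operatorname{dist}(z^\tau hA,\;A\mathcal P_t)^2
=\big\|[z^\tau hA]_-\big\|^2+\big\|[z^{t-1-\tau}\bar hA]_-\big\|^2 .
\]
Both terms tend to zero, by \eqref{eq:delay} with $\max\{-x,x-1\}<b<\min_K\delta$.

Let $Ap_t$ be the projection of $z^\tau hA$ onto $A\mathcal P_t$, and put $g_t=z^{-\tau}\sqrt{S_N}\,p_t$. Since
$\|\sqrt{S_N}\,\varphi_t^*\|=1$, the Cauchy--Schwarz inequality gives
\[
\int|g_t-\sqrt{S_N}\,h|\ud m\le\|A(p_t-z^\tau h)\|\to0 .
\]
Thus $g_t\to\sqrt S\,h$ in $L^1$. By (F2), the measures $|A|^2\ud m$ converge weakly to $S\ud m$, and
\[
\|g_t\|=\|Ap_t\|\le\|Ah\|\to\|\sqrt S\,h\| .
\]
The first conclusion and boundedness imply weak convergence in $L^2$. The norm bound upgrades it to strong
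convergence. Since $z^\tau g_t\in\sqrt{S_N}\,\mathcal P_t$, we have proved
\begin{equation}\label{eq:known}
\|z^\tau g-\Pi_tz^\tau g\|\to0
\end{equation}
for $g=\sqrt S\,h$. By density, \eqref{eq:known} holds for every $g\in L^2(m)$ that vanishes outside
$O_x\cap\{S>0\}$.

\emph{3) Dimension count.}
For $g\in L^2(m)$ vanishing where $S=0$, define
\[
\chi_t(x)=\|\Pi_tz^{\lfloor xt\rfloor}g\|^2,\qquad\chi(x)=\int_{O_x}|g|^2\ud m .
\]
By \eqref{eq:known}, the inner product of $\Pi_tz^\tau g$ with $z^\tau g\one_{O_x}$ tends to $\chi(x)$. Hence
$\liminf\chi_t(x)\ge\chi(x)$ for every $x$.

Now take $g=h\one_U$, where $h$ is continuous and $U\subset\{S>0\}$ is compact and null for the singular part of
$\rho$. The functions $\sqrt{S_N}\,\varphi_i$ with $i<t$ are an orthonormal basis of the range of $\Pi_t$.
Parseval's identity, applied to the sum over $\tau\in\mathbb Z$, gives
\[
\int_{\mathbb R}\chi_t\ud x=\frac1t\sum_{i<t}\int|g|^2|\varphi_i|^2S_N\ud m=\int|g|^2\ud\rho_{t,N}.
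\]
The function $|g|^2$ is bounded and upper semicontinuous. Fatou's lemma and weak convergence yield
\begin{equation}\label{eq:count}
\int|g|^2(1+2\delta)\ud m=\int_{\mathbb R}\chi\ud x
\le\limsup\int_{\mathbb R}\chi_t\ud x\le\int|g|^2\rho'\ud m .
\end{equation}
Such sets $U$ exhaust $\{S>0\}$ up to a null set. Hence $\delta<\infty$, and so $u(z_y)\to0$ as $y\downarrow0$, almost
everywhere on $\{S>0\}$.

Differentiating \eqref{eq:urho} gives $\partial_yu(z_y)=\frac12(\mathsf P[\rho](z_y)-1)$. By Fatou's theorem on radial
limits, this tends to $\frac12(\rho'-1)$ almost everywhere. L'H\^opital's rule now shows that
\begin{equation}\label{eq:delta}
1+2\delta=\rho'\qquad\text{almost everywhere on }\{S>0\}.
\end{equation}
Since $\delta\ge u(0)/2$, part (a) follows.

By \eqref{eq:delta}, the two ends of \eqref{eq:count} agree. Dominated convergence gives
$\int(\chi-\chi_t)^+\ud x\to0$, and therefore $\int|\chi_t-\chi|\ud x\to0$. The functions $h\one_U$ are dense among
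those that vanish where $S=0$, and $\Pi_t$ is a contraction. So $\int_0^{1/\alpha}|\chi_t-\chi|\ud x\to0$ for every $g$
in part (b).

Finally, $\chi$ is bounded and is monotone on $(0,\infty)$. Replacing $\chi(x)$ by $\chi(\lfloor xt\rfloor/t)$ changes
the last integral by $O(1/t)$. For $0<\tau<N$, \eqref{eq:T} and \eqref{eq:delta} show that $\chi(\tau/t)$ is the integral
appearing in \eqref{eq:hor}. This proves part (b).
\end{IEEEproof}

\begin{lemma}[Identification of the limit]\label{lem:ident}
Let $S$ and $E$ be as in Theorem~\ref{thm:band}, and suppose that
$\frac1{2t}\ln(1/\varepsilon_N)\to\gamma\in[0,\infty]$. Let $\varrho$ be a probability measure on $\TT$ and $c$ a constant
such that $v(z)=c+\int\ln|z-\zeta|\ud\varrho(\zeta)$ is continuous in the plane and satisfies
\[
v=0\text{ on }E,\qquad v\le\gamma\text{ on }\TT,\qquad v=\gamma\text{ on }\operatorname{supp}\varrho\setminus E .
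\]
Then $\rho_{t,N}\to\varrho$.
\end{lemma}
\begin{IEEEproof}
Take any limits $u$ and $\rho$ as in Lemma~\ref{lem:limits}. It is enough to show that $u=v$ in the disc, because
\eqref{eq:urho} then forces $\rho=\varrho$.

Extend $u$ to the plane by \eqref{eq:urho}. The extension is subharmonic, and $u(z)=\ln|z|+u(1/\bar z)$. By the sub-mean-value
inequality on small discs, $u(\zeta)$ is at most the upper limit of $u$ from inside the unit disc, for each $\zeta\in\TT$.

In the disc, $u$ is bounded and harmonic, and its radial limits vanish almost everywhere on $E$ by
Lemma~\ref{lem:horizon}(a). It therefore tends to zero at every interior point of the arcs, so $u\le0$ at those points. If
$\gamma<\infty$, then $\|\varphi_t^*\|^2\le1/\varepsilon_N$ gives $u\le\gamma$ in the disc, and hence on $\TT$.

Thus $u\le v$ on $\operatorname{supp}\varrho$, except possibly at the finitely many endpoints of the arcs. The function $u-v$
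is upper semicontinuous and bounded above. It is subharmonic off $\operatorname{supp}\varrho$, including at infinity. The
maximum principle for subharmonic functions that are bounded above allows finitely many exceptional boundary points
\cite[Theorem 3.6.9]{Ran}. It gives $u\le v$ in the disc.

For the other direction, choose monic polynomials $p_t$ of degree $t$ whose zeros lie on $\TT$ and have empirical
distributions converging to $\varrho$. If $z_t\to z$, truncating the logarithm from below shows that
$\limsup\frac1t\ln|p_t(z_t)|\le v(z)-c$. Since $v$ is continuous, $|p_t|\le e^{t(v-c)+o(t)}$ uniformly on $\TT$. The prediction
error $\sigma_t^2$ is the minimum of $\int|p|^2S_N\ud m$ over monic $p$ of degree $t$, so
\[
\sigma_t^2\le e^{-2ct+o(t)}\Big(\int S\ud m+\varepsilon_N\,e^{2t\max_\TT v}\Big)=e^{-2ct+o(t)} .
\]
Hence $u(0)\ge c=v(0)$. The harmonic function $u-v\le0$ attains its maximum at $0$, so it vanishes in the disc.
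\end{IEEEproof}

\begin{lemma}[Water-filling with release times]\label{lem:water}
Let $C=(C_0,\dots,C_k)\ge0$ with $C_k=0$. For non-negative integrable functions $f_0,\dots,f_k$ on a probability space
$(\Omega,\pi)$, with $f_k=0$, put
\[
\Psi(f;C)=\int_0^\infty\max_{0\le j\le k}\Big\{\int\ln^+\frac{f_j}\theta\ud\pi-2C_j\Big\}\ud\theta .
\]
\begin{enumerate}
\item[(a)] $\Psi$ is continuous in $C$, and $|\Psi(f;C)-\Psi(\tilde f;C)|\le\sum_j\int|f_j-\tilde f_j|\ud\pi$.
\item[(b)] Let $\Omega$ be finite, let $\Omega=\Omega_0\supseteq\dots\supseteq\Omega_k=\emptyset$, and let
$f_j=s\one_{\Omega_j}$ for a function $s\ge0$. Then $\Psi(f;C)$ is the minimum of $\int se^{-2r}\ud\pi$ over all $r\ge0$ with
$\int_{\Omega_j}r\ud\pi\le C_j$ for every $j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $\int_0^\infty\ln^+(s/\theta)\ud\theta=s$, and the integrand increases with $s$. Hence
$\int_0^\infty|\ln^+(s/\theta)-\ln^+(\tilde s/\theta)|\ud\theta=|s-\tilde s|$, which gives the inequality in (a). Continuity in
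$C$ follows by dominated convergence.

For (b), the same identity shows that, for $r\ge0$,
\[
\int se^{-2r}\ud\pi=\int_0^\infty\!\!\int\big(\ln^+(s/\theta)-2r\big)^+\ud\pi\ud\theta .
\]
If $r$ is feasible, then for every $j$ and $\theta$,
\begin{equation}\label{eq:weak}
\int\big(\ln^+(s/\theta)-2r\big)^+\ud\pi\ge\int_{\Omega_j}\ln^+(s/\theta)\ud\pi-2C_j .
\end{equation}
So the minimum is at least $\Psi$.

For equality, discard the points of zero weight and those with $s=0$, and take a minimizer. The constraints are linear, so
Lagrange multipliers $\lambda_0,\dots,\lambda_{k-1}\ge0$ exist. Put $\theta_j=\frac12\sum_{i<j}\lambda_i$ for $0\le j\le k$, and
$\theta_{k+1}=\infty$. The optimality conditions say that $se^{-2r}=\min\{s,\theta_j\}$ on $\Omega_{j-1}\setminus\Omega_j$, and
that constraint $j$ is tight whenever $\theta_j<\theta_{j+1}$. For $\theta\in(\theta_j,\theta_{j+1})$, the quantity
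$\ln^+(s/\theta)-2r$ is thus non-negative on $\Omega_j$ and non-positive elsewhere. So \eqref{eq:weak} is an equality for this
$j$. Integrating over $\theta$ completes the proof.
\end{IEEEproof}

\begin{lemma}[Spherical codebooks]\label{lem:vq}
Let $r,\eta,K>0$. For all large $b$, there is a set of at most $e^{br}$ points of $\mathbb R^b$, including $0$, such that every
$y$ with $\|y\|^2\le Kb$ is within squared distance $e^{-2r}\|y\|^2+\eta b$ of the set.
\end{lemma}
\begin{IEEEproof}
For fixed $r'>0$, a ball of radius $a$ in $\mathbb R^b$ can be covered by $e^{b(r'+o(1))}$ balls of radius $ae^{-r'}$ \cite{Rog}.
Choose $r'\in(0,r)$ with $K(e^{-2r'}-e^{-2r})\le\eta/2$. Apply the covering to the balls of squared radii $i\eta b/2$ about the
origin, for $1\le i\le\lceil2K/\eta\rceil$. Take all the centers, together with $0$. Using the smallest of these balls that
contains $y$ gives the stated bound.
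\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
For Gaussian sources with a spectral density, sequential encoding under squared error reduces to water-filling with release
times. The leakage constraint enters through the same effective profile as in the IID case. Memory determines the release
times: the average spectrum of the innovations tells how far ahead each frequency can be predicted. The concave hull is correct
for all profiles and all numbers of sub-blocks precisely when the one-step prediction error is subexponential. For noiseless
multi-band sources the release times come from the equilibrium measure, and for low-pass sources we have determined how they
depend on a vanishing noise floor.

We have not treated spectral measures with a singular part, or evaluated the horizon for several bands at a finite noise exponent.
For non-Gaussian sources our formula is only an upper bound, since nonlinear prediction may reach further than linear prediction.

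\end{document}
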